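\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bi}{\mathbf{i}}

\title{Convergence Rates of Constraint Generation for\\ Robust Submodular Maximization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust submodular maximization problem (RSM) asks for a feasible subset of $n$ elements that maximizes the smallest of $m$ scaled monotone submodular functions. It can be solved exactly by adding Nemhauser--Wolsey submodular inequalities to a mixed-integer master problem. We determine how many inequalities are needed, in the worst case, to bring the upper and lower bounds within a factor $\gamma$. Up to factors polynomial in $m$ and $n$, the answer is $\exp(\Theta(n/\gamma))$ when the inequalities are generated at the incumbents, as is customary, and $\exp(\Theta(n/\gamma^2))$ when they are chosen in the best possible way. The first lower bound holds for a single coverage function under a cardinality constraint, for every tie-breaking rule. The second upper bound rests on an entropy argument. For the best choice under a cardinality constraint, the exponent is $\min\{n/\gamma^2,m/\gamma\}$ up to logarithmic factors. We also give algorithms. One of them generates each inequality at a union of earlier incumbents and reaches the factor $2\sqrt n+1$ within $m\sqrt n+1$ iterations, whereas the customary method can need $\exp(\Omega(\sqrt n))$ iterations. All lower bounds apply to sensor placement in water networks with uncertain travel times.

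\medskip\noindent\textbf{Keywords:} robust optimization; integer programming; submodularity; constraint generation; entropy
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the number of cutting planes needed to bound the optimal value of a robust submodular maximization problem (RSM) within a given factor. Let $V=\{1,\dots,n\}$ and $[m]=\{1,\dots,m\}$. For a set function $f$ on $V$, write $\rho_j(S)=f(S\cup\{j\})-f(S)$, so that $\rho_j(S)=0$ for $j\in S$. Throughout, a \emph{submodular function} is normalized and monotone. That is, $f(\emptyset)=0$ and
\[
\rho_j(S)\ge\rho_j(S')\ge0\qquad\text{for all } j\in V \text{ and } S\subseteq S'\subseteq V.
\]
We identify a set $A\subseteq V$ with its incidence vector $\mathbf x$.

Given submodular functions $f_1,\dots,f_m$, called \emph{scenarios}, positive scalars $\alpha_1,\dots,\alpha_m$, and a nonempty feasible family $\cX\subseteq2^V$, the RSM is
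\begin{equation}\label{eq:rsm}
\max_{A\in\cX}\ \min_{i\in[m]}\ \frac{f_i(A)}{\alpha_i}.
\end{equation}
The choice $\alpha_i=1$ gives the problem of \citet{Krause2008}. The choice $\alpha_i=\max_{A\in\cX}f_i(A)$ gives the problem of \citet{He2016}. Since the scalars are fixed, we absorb them into the functions. We write $g=\min_i f_i$ for the objective and $\OPT$ for the optimal value.

\citet{Huang2023} solve Problem \eqref{eq:rsm} by mixed-integer programming. They maximize a variable $\eta$ subject to the \emph{submodular inequalities} of \citet{NW81},
\begin{equation}\label{eq:cut}
\eta\le \ell^i_S(\mathbf x):=f_i(S)-\sum_{j\in S}\rho^i_j(V\setminus\{j\})(1-x_j)+\sum_{j\in V\setminus S}\rho^i_j(S)x_j,
\qquad i\in[m],\ S\subseteq V,
\end{equation}
where $\rho^i$ refers to $f_i$. The inequalities are added to a master problem as needed. Much of their work concerns which ones to add. They show that for each $S$ it suffices to use a scenario that is worst at $S$, and they compare selection rules experimentally by counting iterations and cuts. They also stop the method early and report the gap reached.

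This suggests a question. Suppose that every master problem is solved exactly. How many submodular inequalities are needed before the upper bound is at most $\gamma$ times the lower bound, and how much does the answer depend on the selection rule? The inapproximability results of \citet{Krause2008} and \citet{He2016} do not answer it. They are NP-hardness results, and the master problem is allowed to be NP-hard.

The previous bounds that we know concern one function under a cardinality constraint. There, the inequalities at the successive sets of the greedy algorithm give the factor $e/(e-1)$ \citep{NWF78}. A smaller constant factor requires superpolynomially many function evaluations \citep{NW78}, and hence superpolynomially many inequalities from any method that generates them one at a time with polynomially many evaluations each. Constraint generation is known to terminate \citep{NW81} and is widely used; see \citet{Wu2018} and the tutorial of \citet{KY2023}. \citet{Uematsu2020} report that it solves many master problems in practice, and they add several inequalities per iteration for that reason. We are not aware of a worst-case convergence rate for the method, even for $m=1$, or of a bound on the number of inequalities needed for a general factor $\gamma$.

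Two other lines of work are close to ours. First, Kelley's method for convex minimization can need exponentially many iterations, by a covering argument \citep[Section 3.3.2]{Nesterov2004}. Our lower bounds also use covering arguments, but the cuts must come from a submodular function and the master problem is discrete. Second, a submodular function can be approximated everywhere within a factor $\sqrt n$, up to logarithms, from polynomially many evaluations \citep{Goemans2009,Cohavi2017}. This gives the same factor for Problem \eqref{eq:rsm}. Those approximations are not built from inequalities \eqref{eq:cut}, so they do not measure the strength of the formulation.

Our results and their locations are as follows.
\begin{itemize}
\item Section \ref{sec:incumbent} treats inequalities generated at the incumbents. The factor $\gamma$ is always reached within $2m\,e^{2n/(\gamma+1)}+1$ iterations. For a single coverage function under a cardinality constraint, it can take $\exp(\Omega(n/\gamma))$ iterations before any incumbent is within a factor $\gamma$ of the optimum.
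\item Section \ref{sec:arbitrary} treats inequalities at arbitrary sets. There are always $4mn\exp(O(n/\gamma^2))$ of them that give the factor $\gamma$, and $\exp(\Omega(n/\gamma^2))$ can be necessary. With $m\ge n$ scenarios and a large enough polynomial budget, the two rules therefore give the worst-case factors $\Theta(n/\log n)$ and $\Theta(\sqrt{n/\log n})$.
\item Section \ref{sec:special} shows that, with a polynomial budget, little is lost by using only the worst scenario at each set. It also determines the dependence on $m$ under a cardinality constraint, up to logarithmic factors in the exponent.
\item Section \ref{sec:alg} gives a simple deterministic algorithm that attains the exponent $n/\gamma^2$ up to a factor $\log\gamma$, and a randomized method that attains it up to a constant.
\end{itemize}
Section \ref{sec:water} transfers the lower bounds to sensor placement, and Section \ref{sec:conc} concludes.

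\section{Models and Methods}

\subsection{The Master Problem and Its Bound}

We denote inequality \eqref{eq:cut} by the pair $(i,S)$. It is valid in the sense that $\ell^i_S(A)\ge f_i(A)$ for all $A\subseteq V$ \citep{NW81}. Dropping its nonpositive middle term gives
\begin{equation}\label{eq:drop}
\ell^i_S(A)\le f_i(S)+\sum_{j\in A}\rho^i_j(S),
\end{equation}
with equality when $\rho^i_j(V\setminus\{j\})=0$ for all $j\in S$. As in \citet{Huang2023}, let $\bi(S)$ be a scenario that minimizes $f_i(S)$.

\begin{definition}
For a family $\cC$ of submodular inequalities, the value of the \emph{master problem} is
\[
\UB(\cC)=\max_{A\in\cX}\ \min_{(i,S)\in\cC}\ell^i_S(A).
\]
The family \emph{certifies the factor} $\gamma$ if $\UB(\cC)\le\gamma\,\OPT$.
\end{definition}

A method that takes its upper bound from the master problem cannot reach the factor $\gamma$ until its inequalities certify $\gamma$.

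\begin{definition}
The \emph{standard method} starts from $\cC=\{(i,\emptyset):i\in[m]\}$. In iteration $t$ it computes $\eta_t=\UB(\cC)$ and a maximizer $A_t$, called the \emph{incumbent}, and it adds $(\bi(A_t),A_t)$ to $\cC$. Its lower bound is $\LB_t=\max_{s\le t}g(A_s)$.
\end{definition}

For $m=1$ this is the constraint generation method of \citet{NW81}. For general $m$ it is the worst-scenario form of Algorithm 1 of \citet{Huang2023}.

We use two standard facts. Both say that a small subset of $A$ makes the marginal contributions on $A$ small. Similar estimates underlie the sampling algorithms of \citet{Kumar2015}.

\begin{lemma}\label{lem:sample}
Let $f$ be submodular and let $A\subseteq V$.
\begin{itemize}
\item[(i)] If $W$ contains each element of $V$ independently with probability $p\in(0,1]$, then $\E\sum_{j\in A}\rho_j(A\cap W)\le\frac{1-p}{p}f(A)$.
\item[(ii)] For every $U\subseteq V$ and integer $c\ge0$, there is $Q\subseteq A$ with $|Q|\le c$ and $\rho_j(U\cup Q)\le f(A)/(c+1)$ for all $j\in A$.
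\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $X=A\cap W$ and $\Delta_j=\rho_j(X\setminus\{j\})$. The variable $\Delta_j$ is independent of the event $j\in W$. Hence
\[
\E\sum_{j\in A}\rho_j(X)=(1-p)\sum_{j\in A}\E\Delta_j=\frac{1-p}{p}\,\E\sum_{j\in X}\Delta_j .
\]
By submodularity, $\sum_{j\in X}\Delta_j\le f(X)\le f(A)$.

(ii) Starting from $U$, add an element of $A$ with the largest marginal contribution, $c+1$ times. The gains are nonincreasing and sum to at most $f(A)$. So the last gain is at most $f(A)/(c+1)$. Let $Q$ consist of the first $c$ choices.
\end{proof}

\subsection{Analyses of Inequalities Generated at the Incumbents}\label{sec:incumbent}

We begin with the upper bound. The proof identifies each incumbent by a small subset of it, in the spirit of \citet{Kleitman1982}. It remains valid if further inequalities are added in any iteration.

\begin{proposition}\label{prop:inc-upper}
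Let $\gamma\ge1$. If the standard method has $\eta_T>\gamma\,\LB_T$, then $T\le2m\,e^{2n/(\gamma+1)}$.
\end{proposition}
\begin{proof}
Put $\tau=\LB_T$. The values $\eta_t$ are nonincreasing, so $\eta_t>\gamma\tau$ for all $t\le T$. Fix a scenario $i$, and let $I=\{t\le T:\bi(A_t)=i\}$. Then $f_i(A_t)\le\tau$ for $t\in I$.

Let $W$ be as in Lemma \ref{lem:sample}(i) with $p=2/(\gamma+1)$, so that $(1-p)/p=(\gamma-1)/2$. Call $t\in I$ \emph{good} if
\[
\sum_{j\in A_t}\rho^i_j(A_t\cap W)\le(\gamma-1)\tau .
\]
By Markov's inequality, each $t\in I$ is good with probability at least $1/2$.

Suppose that $s<t$ are good and $A_s\cap W=A_t\cap W$. Then $A_t\cap W\subseteq A_s$, and $(i,A_s)$ is present in iteration $t$. By \eqref{eq:drop} and submodularity,
\[
\eta_t\le f_i(A_s)+\sum_{j\in A_t}\rho^i_j(A_t\cap W)\le\gamma\tau,
\]
a contradiction. So at most $2^{|W|}$ indices are good. Taking expectations gives $|I|/2\le\E\,2^{|W|}=(1+p)^n\le e^{pn}$. Summing over $i$ finishes the proof.
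\end{proof}

The next example shows that the exponent has the right order, and it indicates how to do better.

\begin{example}\label{ex:cycles}
Take $b$ disjoint cycles with $2s$ edges each, where $s\ge2$. Let $E$ be the edge set and put $k=bs$. Alternate edges split each cycle into two \emph{blocks} of $s$ edges. A perfect matching consists of one block from each cycle. Call two perfect matchings \emph{far} if they differ on at least $b/4$ cycles. By Hoeffding's inequality, at most $e^{-b/8}2^b$ of the $2^b$ perfect matchings fail to be far from a given one. Therefore:
\begin{equation}\label{eq:far}
\text{given fewer than $e^{b/8}$ perfect matchings, some perfect matching is far from all of them.}
\end{equation}

Now let $V=E$ and $\cX=\{A:|A|\le k\}$. One scenario counts the blocks that $A$ meets. For each vertex there is another scenario, with value $k$ if $A$ covers the vertex and $0$ otherwise. Among feasible sets, only perfect matchings have $g>0$, so $\OPT=b$. The inequalities at $\emptyset$ force every incumbent to be a perfect matching. The inequality generated at a perfect matching $A$ is $\eta\le b+\sum_{j\notin A}x_j$. By \eqref{eq:far}, we have $\eta_t\ge k/4=(s/4)\OPT$ for all $t\le e^{b/8}$.

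In contrast, a single inequality at the union of two complementary perfect matchings gives $\eta\le2b$.
\end{example}

In Example \ref{ex:cycles}, the vertex scenarios keep the master problem on the perfect matchings. They can be dispensed with. In the next instance, the first two inequalities that the method generates impose the same restriction. They do so through the usual encoding of an exact cover by a subset sum \citep{Karp1972}. A \emph{coverage function} is given by weighted points, each covered by certain elements of $V$. Its value on $A$ is the total weight of the points that $A$ covers.

\begin{proposition}\label{prop:inc-lower}
Let $\gamma\ge1$ be an integer, and suppose that $b=\lfloor n/(160\gamma)\rfloor\ge1$. There is an instance with one coverage function $f$ and a cardinality constraint on which, for every tie-breaking rule, the standard method has
\[
f(A_t)<\OPT/\gamma\qquad\text{for all } t\le e^{b/8}.
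\]
The same holds if each inequality is generated at an arbitrary nonempty subset of $\{j:\rho_j(A_t)=0\}$ in place of $A_t$.
\end{proposition}

The last sentence covers the routine FindSetRoutine of \citet{Huang2023}, which returns such a subset.

\begin{proof}
Take the cycles of Example \ref{ex:cycles} with $s=32\gamma$. Then $k=bs\ge32b$ and $5k\le n$. Let $V$ be the disjoint union of $E$, two sets $P_1,P_2$ of size $k$, and a set $O$ of size $n-4k\ge k$. The constraint is $|A|\le k$.

Number the vertices $0,\dots,2k-1$. For an edge $j=vv'$, put
\[
a_j=\frac{3^v+3^{v'}}{\sum_{u=0}^{2k-1}3^u}\in(0,1).
\]
Then $a(E)=2$. Every vertex has degree two, so there are no carries in base three. Hence $a(X)=1$ for $X\subseteq E$ if and only if $X$ is a perfect matching.

The function $f$ has the following points.
\[
\begin{array}{lll}
 & \text{weight} & \text{covered by each element of}\\ \hline
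\text{for each block } B & 13 & B\cup P_1\cup P_2\\
\text{for each block } B & 3 & B\\
\text{for each } j\in E & (1-a_j)/k & \{j\}\cup P_1\\
\text{for each } j\in E & a_j/k & \{j\}\cup P_2\\
\text{one point} & 4 & P_1\\
\text{one point} & 5-2/k & P_2\\
\text{for each } j\in O & 2 & \{j\}
\end{array}
\]
Every nonempty subset of $P_1$ has value $26b+6-2/k$. Every nonempty subset of $P_2$ has value $26b+5$. A single edge has value $16+1/k$, and a perfect matching has value $16b+1$. Thus $P_1$, $P_2$ and the perfect matchings have value at most $32b$, whereas $k$ elements of $O$ give $\OPT\ge2k=64\gamma b$. It suffices to show that the first $e^{b/8}$ incumbents are among these low sets.

For each of these sets $A$, we have $\{j:\rho_j(A)=0\}=A$. So in the variant of the method, the inequality is generated at a nonempty subset of $A$. Also, $\rho_j(V\setminus\{j\})=0$ for all $j\notin O$. Write $x(X)=\sum_{j\in X}x_j$. The inequalities at nonempty subsets of $P_1$ and of $P_2$ are, respectively,
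\begin{align}
\eta&\le 26b+6-\tfrac2k+\sum_{j\in E}\bigl(3+\tfrac{a_j}{k}\bigr)x_j+5x(P_2)+2x(O),\label{eq:P1}\\
\eta&\le 26b+5+\sum_{j\in E}\bigl(3+\tfrac{1-a_j}{k}\bigr)x_j+\bigl(6-\tfrac2k\bigr)x(P_1)+2x(O).\label{eq:P2}
\end{align}

\emph{Iterations 1 and 2.} The elements of $P_1$ have strictly the largest singleton values, so $A_1=P_1$. The right-hand side of \eqref{eq:P1} is maximized over $\cX$ only by $P_2$, where it is less than $26b+6+5k$. The inequality at $\emptyset$ has the larger value $k(26b+5)$ at $P_2$. So $A_2=P_2$.

\emph{Later iterations.} Put $\eta^*=26b+3k+6-1/k$. In the sum of \eqref{eq:P1} and \eqref{eq:P2}, every edge has coefficient $6+1/k$, and every other element has a smaller coefficient. So on $\cX$ the sum of the two right-hand sides is at most $2\eta^*$, with equality only for sets $X\subseteq E$ of size $k$. For such a set, the two right-hand sides are $\eta^*\pm(a(X)-1)/k$. Hence \eqref{eq:P1} and \eqref{eq:P2} imply $\eta\le\eta^*$, and they allow equality exactly at the perfect matchings.

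Suppose that $3\le t\le e^{b/8}$ and that $A_3,\dots,A_{t-1}$ are perfect matchings. By \eqref{eq:far}, some perfect matching $A'$ is far from all of them. Let $S$ be $\emptyset$ or a subset of one of $A_3,\dots,A_{t-1}$. At least $k/4$ edges of $A'$ lie in blocks that $S$ misses, and each of them has marginal contribution at least $16$ at $S$. So the inequality at $S$ has value at least $4k\ge\eta^*$ at $A'$. The master problem therefore has value $\eta^*$, and each of its maximizers is a perfect matching. The claim follows by induction.
\end{proof}

The weights in this proof have $O(n)$ bits, and the master problem must be solved exactly. Example \ref{ex:cycles} needs only small integers. A warm start with the greedy inequalities would also repair the instance of Proposition \ref{prop:inc-lower}. The next subsection shows that, with many scenarios, no choice of inequalities avoids exponential growth.

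\subsection{Analyses of Inequalities Generated at Arbitrary Sets}\label{sec:arbitrary}

We now allow any family $\cC$. Example \ref{ex:cycles} suggests using unions of sets of low value. The following lemma shows that one such union handles a fraction $\exp(-O(n/\gamma^2))$ of any family of low sets.

The proof repeatedly reveals a little about a random set and then draws a conditionally independent copy of it. We take this resampling device from proofs of the sunflower and spread lemmas \citep{Alweiss2021,Tao2020,Mossel2022}. For an integer $t\ge1$, put
\[
\delta_t=\tfrac14\,e^{-4n/t^2}.
\]

\begin{lemma}\label{lem:entropy}
Let $\mu$ be a distribution on subsets of $V$, and let $t\ge1$ be an integer. There is a distribution $\nu$ on subsets of $V$, depending only on $\mu$ and $t$, with the following property. If $f$ is submodular and $f\le\tau$ on the support of $\mu$, then independent sets $A\sim\mu$ and $U\sim\nu$ satisfy
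\begin{equation}\label{eq:good}
f(U)+\sum_{j\in A}\rho_j(U)\le4t\tau
\end{equation}
with probability at least $\delta_t$.
\end{lemma}
\begin{proof}
We first build $U$ from $A$, and we remove the dependence at the end.

\emph{Step 1: Construction.} Let $A\sim\mu$, $U_0=\emptyset$ and $\theta=1/t^2$. For $r=1,\dots,2t$, do the following.
\begin{itemize}
\item If $r\le t$, let $W_r=\emptyset$. If $r>t$, let $W_r$ contain each element of $V$ with probability $\theta$, independently of everything else.
\item Put $Z_r=A\setminus U_{r-1}$ and $Y_r=Z_r\cap W_r$.
\item Using fresh randomness, draw $Z'_r$ from the conditional law of $Z_r$ given $(U_{r-1},Y_r)$.
\item Put $U_r=U_{r-1}\cup Z'_r$.
\end{itemize}
Let $U=U_{2t}$, and let $\nu$ be its law. Given $(U_{r-1},Y_r)$, the sets $Z_r$ and $Z'_r$ are independent and identically distributed. In particular, $Y_r\subseteq Z_r\cap Z'_r$, and $Z'_r$ is contained in a set in the support of $\mu$.

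\emph{Step 2: The dependent pair satisfies \eqref{eq:good} with probability at least $1/2$.} By subadditivity, $f(U)\le2t\tau$. Let $W=\bigcup_rW_r$. An element of $A\cap W_r$ lies in $U_{r-1}$ or in $Y_r$, so $A\cap W\subseteq U$. The set $W$ is independent of $A$, and it contains each element independently with probability
\[
p=1-(1-\theta)^t\ge1-\frac1{1+t\theta}=\frac1{t+1}.
\]
Lemma \ref{lem:sample}(i) gives $\E\sum_{j\in A}\rho_j(U)\le t\tau$. Markov's inequality completes the step.

\emph{Step 3: The mutual information satisfies $I(A;U)\le2n/t^2$.} We use natural logarithms and write $h$ for the binary entropy function. Put $Z_{2t+1}=A\setminus U$, and define
\[
\pi_{r,j}=\Pr(j\in Z_r),\qquad \sigma_{r,j}=\Pr(j\in Z_r\cap Z'_r)=\pi_{r,j}-\pi_{r+1,j}.
\]
Conditional independence and Jensen's inequality give $\sigma_{r,j}\ge\pi_{r,j}^2$. Thus $\pi_{r+1,j}\le\pi_{r,j}(1-\pi_{r,j})$, and by induction $\pi_{r,j}\le1/r$.

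The set $Z_r$ is a function of $(A,U_{r-1})$, and $Z'_r$ is independent of $A$ given $(Z_r,U_{r-1})$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
I(A;U_r)\le I(A;U_{r-1})+I(Z_r;Z'_r\mid U_{r-1}).
\end{equation}
For $r\le t$ the last term is zero, because $Y_r=\emptyset$.

Fix $r>t$. We omit the index $r$ and write $\bar U=U_{r-1}$. Since $Z$ and $Z'$ are independent given $(\bar U,Y)$,
\begin{align*}
I(Z;Z'\mid\bar U)&=I(Z;Y\mid\bar U)-I(Z;Y\mid Z',\bar U)\\
&=H(Y\mid\bar U)-H(Y\mid Z,\bar U)-H(Y\mid Z',\bar U)+H(Y\mid Z,Z',\bar U).
\end{align*}
The triples $(Y,Z,\bar U)$ and $(Y,Z',\bar U)$ have the same law, so each of the two middle entropies equals $h(\theta)\sum_j\pi_j$. For the other two we use subadditivity over $j$. Since $\Pr(j\in Y)=\theta\pi_j$, the first is at most $\sum_jh(\theta\pi_j)$. Since $Y\subseteq Z\cap Z'$, the last is at most $\sum_j\sigma_jh(\theta\pi_j/\sigma_j)$. Elements with $\pi_j=0$ contribute nothing.

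We have $u\ln(e/u)-u^2\le h(u)\le u\ln(e/u)$ for $u\in(0,1]$. Hence an element with $\pi_j>0$ contributes at most
\begin{align*}
&\theta\pi_j\ln\frac{e}{\theta\pi_j}+\theta\pi_j\ln\frac{e\sigma_j}{\theta\pi_j}-2\theta\pi_j\ln\frac e\theta+2\theta^2\pi_j\\
&\qquad=\theta\Bigl(\pi_j\ln\frac{t\sigma_j}{\pi_j}+\pi_j\ln\frac1{t\pi_j}+2\theta\pi_j\Bigr)
\le\theta\Bigl(t\sigma_j+\frac1t\Bigr).
\end{align*}
The last inequality uses $\ln u\le u-1$ twice, and $\theta\le1$. Now sum over $r=t+1,\dots,2t$. The terms $\sigma_{r,j}$ telescope to at most $\pi_{t+1,j}\le1/t$. So each $j$ contributes at most $2\theta$ in total, and \eqref{eq:chain} gives $I(A;U)\le2\theta n$.

\emph{Step 4: Removing the dependence.} Let $p_1$ and $p_0$ be the probabilities of \eqref{eq:good} under the joint law of $(A,U)$ and under $\mu\times\nu$, respectively. The quantity $I(A;U)$ is the relative entropy between these two laws. By data processing and $p_1\ge1/2$,
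\[
\frac{2n}{t^2}\ge p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0}\ge\frac12\ln\frac1{p_0}-\ln2 .
\]
Thus $p_0\ge\delta_t$.
\end{proof}

\begin{proposition}\label{prop:arb-upper}
For every RSM and every $\gamma\ge4$, some family of at most $4mn\,e^{256n/\gamma^2}$ submodular inequalities certifies the factor $\gamma$.
\end{proposition}
\begin{proof}
Let $t=\lfloor\gamma/4\rfloor\ge\gamma/8$. Fix $i$, and let $\cL=\{A\in\cX:\bi(A)=i\}$. Then $f_i\le\OPT$ on $\cL$. Apply Lemma \ref{lem:entropy} to the uniform distribution on $\cL$. By \eqref{eq:drop}, some $U$ has $\ell^i_U(A)\le\gamma\,\OPT$ for at least a fraction $\delta_t$ of the sets $A\in\cL$. Add $(i,U)$ to the family, delete those sets from $\cL$, and repeat.

Initially $|\cL|\le2^n$. So $\cL$ is empty after at most $1+(n\ln2)/\delta_t\le4n\,e^{4n/t^2}$ steps. Do this for every $i$.
\end{proof}

The exponent is best possible up to a constant, even under a cardinality constraint. To prove this, we give each group of elements many blocks, so that a union of few solutions meets only a small share of them.

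\begin{proposition}\label{prop:arb-lower}
Let $\gamma\ge1$ be an integer, and suppose that
\[
b=\Bigl\lfloor\min\Bigl\{\frac{n}{32\gamma^2},\ \frac{m}{6\gamma\log_2(16\gamma)}\Bigr\}\Bigr\rfloor\ge1 .
\]
There is an RSM with $n$ elements, $m$ coverage functions and a cardinality constraint for which every family that certifies $\gamma$ has at least $e^{b/5}$ inequalities. All scenarios of this RSM have the same individual optimal value.
\end{proposition}

By the last sentence, the bound applies to both scalings described after \eqref{eq:rsm}.

\begin{proof}
Let $s=2\gamma$ and $k=bs$. Choose $d$ so that $q=2^d$ satisfies $8\gamma\le q<16\gamma$. The elements are the triples $(u,l,a)\in[b]\times[s]\times\{0,1\}^d$, and the constraint is $|A|\le k$. A \emph{block} consists of the $s$ triples with given $u$ and $a$. Let $f_1(A)$ be the number of blocks that $A$ meets.

For each set $K$ below, add a scenario with value $k$ if $A\cap K\ne\emptyset$ and $0$ otherwise:
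\begin{align*}
&\{(u,l,a):a\in\{0,1\}^d\} &&\text{for } u\in[b],\ l\in[s],\\
&\{(u,l,a):a_v=\beta\}\cup\{(u,l+1,a):a_v\ne\beta\} &&\text{for } u\in[b],\ l\in[s-1],\ v\in[d],\ \beta\in\{0,1\}.
\end{align*}
There are $bsq\le n$ elements and $1+bs+2db(s-1)\le3dbs\le m$ scenarios. Add elements of zero value, and repeat scenarios other than $f_1$, to reach $n$ and $m$. Each scenario has individual optimal value $k$.

A feasible set meets all sets $K$ of the first kind exactly when it chooses one label $a$ for each pair $(u,l)$. It then meets all sets of the second kind exactly when the label does not depend on $l$. So $g(A)>0$ holds exactly for the sets that consist of one block for each $u$. Call these sets \emph{regular}. Each has value $b$, and so $\OPT=b$.

Let $A$ be a uniformly random regular set. We claim that for every inequality $(i,S)$,
\begin{equation}\label{eq:rare}
\Pr\bigl(\ell^i_S(A)\le\gamma b\bigr)\le e^{-b/5}.
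\end{equation}
If $i\ne1$, validity gives $\ell^i_S(A)\ge k>\gamma b$. Let $i=1$, and let $X$ be the number of blocks of $A$ that $S$ meets. Since $s\ge2$, equality holds in \eqref{eq:drop}. Thus
\[
\ell^1_S(A)=f_1(S)+s(b-X).
\]
This is at most $\gamma b$ only if $f_1(S)\le\gamma b$ and $X\ge b/2$. The variable $X$ is a sum of $b$ independent indicators, and $\E X=f_1(S)/q$. So if $f_1(S)\le\gamma b$, then
\[
\Pr(X\ge b/2)\le2^{-b/2}\,\E\,2^X\le2^{-b/2}e^{b/8}\le e^{-b/5}.
\]
This proves \eqref{eq:rare}. If $|\cC|<e^{b/5}$, the union bound gives a regular set at which every inequality of $\cC$ has value greater than $\gamma b$. Hence $\UB(\cC)>\gamma\,\OPT$.
\end{proof}

The four propositions determine both convergence rates.

\begin{corollary}\label{cor:rates}
Let $m\ge n$ and $N\ge(4mn)^2$. Over all RSMs with $n$ elements, $m$ scenarios and $\OPT>0$, the worst-case values are
\[
\frac{\eta_N}{\LB_N}=\Theta\Bigl(1+\frac{n}{\ln N}\Bigr)
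\qquad\text{and}\qquad
\min_{|\cC|\le N}\frac{\UB(\cC)}{\OPT}=\Theta\Bigl(1+\sqrt{\frac{n}{\ln N}}\Bigr).
\]
\end{corollary}
\begin{proof}
Since $\ln(N/(4mn))\ge\frac12\ln N$, the upper bounds follow by solving for $\gamma$ in Propositions \ref{prop:inc-upper} and \ref{prop:arb-upper}. For the lower bounds, take the largest integer $\gamma$ for which $e^{b/8}\ge N$ in Proposition \ref{prop:inc-lower}, or $e^{b/5}>N$ in Proposition \ref{prop:arb-lower}. If there is no such $\gamma$, then $\ln N=\Omega(n)$ and the claim is trivial. In Proposition \ref{prop:inc-lower} we repeat the scenario $m$ times. In Proposition \ref{prop:arb-lower}, the first term of the minimum is the smaller one because $m\ge n$.
\end{proof}

\subsection{Analyses of Two Special Cases}\label{sec:special}

The standard method restricts its inequalities in two ways. It uses only incumbents, and it uses only the worst scenario at each set. We next show that the second restriction alone costs little. For $m$ polynomial in $n$, the factor below is within $O(\sqrt{\log n})$ of the worst-case factor in Corollary \ref{cor:rates} for polynomially many unrestricted inequalities.

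\begin{proposition}\label{prop:worst}
For every RSM, some family of at most $4mn$ inequalities of the form $(\bi(S),S)$ certifies the factor $65\sqrt n+4\ln(4m)+1$.
\end{proposition}
\begin{proof}
Put $\tau=\OPT$ and $t=\lceil\sqrt n+4\ln(4m)\rceil$. Let $\cL$ be a nonempty family of feasible sets with a common worst scenario $i_0$. We find $U$ such that $\ell^{\bi(U)}_U(A)\le(t+64\sqrt n)\tau$ for at least a quarter of the sets $A\in\cL$. Repeating this as in Proposition \ref{prop:arb-upper} takes at most $1+n\ln2/\ln(4/3)\le4n$ steps for each $i_0$, which proves the result.

Draw $D_1,\dots,D_t$ independently and uniformly from $\cL$. Put $U_r=D_1\cup\dots\cup D_r$ and $U=U_t$. Call $S$ \emph{$i$-open} if at least half of the sets in $\cL$ contain an element $j$ with $\rho^i_j(S)>8\tau$. By submodularity, every subset of an $i$-open set is $i$-open.

Fix $i$. Let $\xi_r=1$ if $U_{r-1}$ is not $i$-open or if $D_r$ contains an element $j$ with $\rho^i_j(U_{r-1})>8\tau$. Otherwise let $\xi_r=0$. Given the earlier draws, $\xi_r=1$ with probability at least $1/2$. If $U$ is $i$-open, then every round with $\xi_r=1$ raises $f_i$ by more than $8\tau$. Hoeffding's inequality therefore gives
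\[
\Pr\bigl(U\text{ is $i$-open and }f_i(U)\le t\tau\bigr)\le\Pr\Bigl(\sum_r\xi_r\le t/8\Bigr)\le e^{-9t/32}\le\frac1{4m}.
\]

Let $\pi_j$ be the fraction of the sets in $\cL$ that contain $j$. The average of $|A\setminus U|$ over $A\in\cL$ has expectation
\[
\sum_j\pi_j(1-\pi_j)^t\le\frac n{t+1}\le\sqrt n .
\]
So there is an outcome in which this average is at most $2\sqrt n$, and in which $U$ is not $i$-open for any $i$ with $f_i(U)\le t\tau$.

For $i=\bi(U)$ we have $f_i(U)\le f_{i_0}(U)\le t\tau$. Hence more than half of the sets $A\in\cL$ have $\rho^i_j(U)\le8\tau$ for all $j\in A$. At most a quarter of them have $|A\setminus U|>8\sqrt n$. The sets with the first property and without the second satisfy the required bound by \eqref{eq:drop}.
\end{proof}

We turn to the cardinality constraint. Here one scenario needs few inequalities, and Proposition \ref{prop:arb-lower} shows that the number grows with $m$. The second term in that proposition is also tight, up to logarithmic factors. The rounding in the proof below first adds large elements and then samples, following \citet{Udwani2018} and \citet{Spaeh2025}.

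\begin{proposition}\label{prop:card}
Let $\cX=\{A:|A|\le k\}$, $\gamma\ge24$ and $\lambda=\lceil\ln(2m)\rceil$. Some family of at most $m(n+1)^{1+2m\lambda/(\gamma-1)}$ submodular inequalities certifies the factor $\gamma$.
\end{proposition}
\begin{proof}
First suppose that $k<2m\lambda$. Let $c=\lfloor k/(\gamma-1)\rfloor$, and take all inequalities $(i,Q)$ with $|Q|\le c$. There are at most $m(n+1)^c$ of them. For $A\in\cX$ and $i=\bi(A)$, Lemma \ref{lem:sample}(ii) with $U=\emptyset$ gives such a $Q$ with
\[
\ell^i_Q(A)\le\Bigl(1+\frac k{c+1}\Bigr)f_i(A)\le\gamma\,\OPT .
\]

Now suppose that $k\ge2m\lambda$. Let $(\tau,\mathbf x)$ be optimal for the linear program that maximizes $\eta$ subject to all inequalities \eqref{eq:cut}, $\mathbf x\in[0,1]^n$ and $\sum_jx_j\le k$. By duality, at most $n+1$ of the inequalities \eqref{eq:cut} already imply $\eta\le\tau$. It remains to show that $\OPT\ge\tau/24$, and we may assume $\tau>0$.

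We build a set $S$, starting from $\emptyset$. Call scenario $i$ \emph{active} while $f_i(S)<\tau/24$. As long as some active $i$ has an element $j$ with $\rho^i_j(S)\ge\tau/(24\lambda)$, add that element. Each scenario causes at most $\lambda$ additions, so this phase adds at most $m\lambda\le k/2$ elements. From now on, every marginal contribution in an active scenario is less than $\tau/(24\lambda)$.

Consider the potential
\[
\Phi(S)=\sum_{i\text{ active}}e^{-24\lambda f_i(S)/\tau}\le m .
\]
Add element $j$ with probability $x_j/k$, and add nothing with the remaining probability. For an active $i$, inequality $(i,S)$ gives $\sum_jx_j\rho^i_j(S)\ge\tau/2$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the expected new potential is at most $(1-6\lambda/k)\Phi(S)$. Choose an outcome that is no worse than this, and repeat $\lfloor k/2\rfloor\ge k/3$ times.

At the end, $|S|\le k$ and $\Phi(S)\le me^{-2\lambda}<e^{-\lambda}$. An active scenario would contribute more than $e^{-\lambda}$ to $\Phi(S)$. So no scenario is active, and $g(S)\ge\tau/24$.
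\end{proof}

Together, Propositions \ref{prop:arb-upper}, \ref{prop:arb-lower} and \ref{prop:card} describe the cardinality case for $\gamma\ge24$. Apart from a factor polynomial in $m$ and $n$, the worst-case number of inequalities is exponential in $\min\{n/\gamma^2,m/\gamma\}$, where the second term is determined up to logarithmic factors.

\subsection{Algorithms}\label{sec:alg}

Proposition \ref{prop:arb-upper} asserts only that a small family exists. We now give two methods that find one. Algorithm \ref{alg:union} keeps, for each scenario, the union of the incumbents at which that scenario was worst. It generates its inequalities at this union. Covering the ground set by a few sets of low value is also the idea behind the sketches of \citet{Badanidiyuru2012}.

\begin{algorithm}[ht]
\caption{Constraint Generation at Unions of Incumbents $(r,c)$}\label{alg:union}
\KwIn{integers $r\ge1$ and $c\ge0$}
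Set $\LB\leftarrow0$, and set $U_i\leftarrow\emptyset$ and $n_i\leftarrow0$ for all $i\in[m]$\;
Set $\cC\leftarrow\{(i,Q):i\in[m],\ |Q|\le c\}$\;
\While{$n_i<r$ for all $i\in[m]$}{
Solve the master problem, obtaining $\UB$ and an incumbent $A$\;
Set $i\leftarrow\bi(A)$, $\LB\leftarrow\max\{\LB,f_i(A)\}$ and $n_i\leftarrow n_i+1$\;
\If{$n_i<r$}{
Set $U_i\leftarrow U_i\cup A$, and add $(i,U_i\cup Q)$ to $\cC$ for all $Q$ with $|Q|\le c$\;
}
}
Return the best incumbent, $\LB$ and $\UB$\;
\end{algorithm}

\begin{proposition}\label{prop:union}
Algorithm \ref{alg:union} solves at most $m(r-1)+1$ master problems and generates at most $mr\sum_{u\le c}\binom nu$ inequalities. At termination,
\[
\UB\le\Bigl(r+\frac n{r(c+1)}\Bigr)\LB .
\]
\end{proposition}
\begin{proof}
The two counts follow because each iteration raises one counter and each $U_i$ takes at most $r$ values.

At termination, some scenario $i$ has been worst at $r$ incumbents. Call them $A_1,\dots,A_r$, in order. Each has $f_i(A_s)\le\LB$. The sets $A_s\setminus(A_1\cup\dots\cup A_{s-1})$ are disjoint, so one of them has at most $n/r$ elements. Fix this $s$, and put $U=A_1\cup\dots\cup A_{s-1}$. Let $Q\subseteq A_s$ be given by Lemma \ref{lem:sample}(ii).

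The inequality $(i,U\cup Q)$ was present when $A_s$ was found, and $f_i(U\cup Q)\le r\,\LB$. By \eqref{eq:drop}, the master value in that iteration was at most
\[
r\,\LB+\frac nr\cdot\frac{\LB}{c+1}.
\]
Later master values are no larger.
\end{proof}

Take $c=0$ and $r=\lceil\sqrt n\rceil$. Then Algorithm \ref{alg:union} adds one inequality per iteration and reaches the factor $2\sqrt n+1$ within $m\sqrt n+1$ iterations. By Proposition \ref{prop:inc-lower}, the standard method can need $\exp(\Omega(\sqrt n))$ iterations to do the same. The proof allows further valid inequalities. So one can add the inequality at $U_i$ alongside the usual one and continue to optimality.

For a general $\gamma\ge4$, take $r=\lfloor\gamma/2\rfloor$ and $c=\lfloor n/r^2\rfloor$. The algorithm then reaches the factor $\gamma$ with at most $mr(er^2)^{n/r^2}$ inequalities. This exponent exceeds the optimal one by a factor $O(\log\gamma)$.

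The next method removes that factor. We count its inequalities and function evaluations, and we do not bound the computation between evaluations.

\begin{proposition}\label{prop:random}
For $\gamma\ge4$, there is a randomized method that always ends with $\UB\le\gamma\,\LB$. It uses $O(mn\,e^{256n/\gamma^2})$ submodular inequalities, and its expected number of function evaluations is $(mn)^{O(1)}e^{O(n/\gamma^2)}$.
\end{proposition}
\begin{proof}
Let $t=\lfloor\gamma/4\rfloor$ and $\delta=\delta_t$. Start with $\cC=\emptyset$ and $\LB=0$. Let $\cS$ be the family of feasible sets at which every inequality of $\cC$ has value greater than $\gamma\,\LB$. While $\cS\ne\emptyset$, perform the following round.

Choose a multiset $\cS'$ of members of $\cS$ such that every halfspace of $\mathbb R^n$ contains the same fraction of $\cS$ and of $\cS'$, up to an additive error $\delta/(4m)$. Halfspaces have VC-dimension $n+1$, so there is such a multiset of size polynomial in $n$ and $m/\delta$ \citep{VC1971}. Choosing it requires no function evaluations.

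Evaluate all scenarios on $\cS'$ and update $\LB$. Some scenario $i$ is worst on a sub-multiset $\cL$ that contains at least a fraction $1/m$ of $\cS'$. Then $f_i\le\LB$ on $\cL$. Let $\nu$ be given by Lemma \ref{lem:entropy} for the uniform distribution on $\cL$. Draw $U\sim\nu$ until $\ell^i_U\le\gamma\,\LB$ on at least a fraction $\delta/2$ of $\cL$, and add $(i,U)$ to $\cC$. The expected fraction is at least $\delta$, so each draw succeeds with probability at least $\delta/2$.

The halfspace $\{\mathbf x:\ell^i_U(\mathbf x)\le\gamma\,\LB\}$ contains at least a fraction $\delta/(2m)$ of $\cS'$. It therefore contains at least a fraction $\delta/(4m)$ of $\cS$. Since $\LB$ never decreases, no set returns to $\cS$. So $\cS$ is empty after $O(mn/\delta)$ rounds, and then $\UB(\cC)\le\gamma\,\LB$. Each round uses a number of evaluations that is polynomial in $n$ and $m/\delta$ in expectation.
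\end{proof}

\section{An Application to Water Sensor Placement}\label{sec:water}

\citet{Huang2023} test their methods on the outbreak detection model of \citet{Leskovec2007}. We show that our lower bounds hold within this model.

A directed network has a set $J$ of contamination sources and a set $V$ of candidate sensor sites, which is the ground set. A contaminant spreads from a random source along the arcs. It is detected when it first reaches a sensor. The \emph{penalty reduction} of a placement is the population that the contaminant would eventually reach but has not reached at the time of detection. It is zero if there is no detection. In the robust problem the network is fixed, and each scenario specifies the travel times on the arcs. The function $f_i$ is the expected penalty reduction in scenario $i$.

\begin{proposition}\label{prop:water}
The instances in Example \ref{ex:cycles} and in Propositions \ref{prop:inc-lower} and \ref{prop:arb-lower} are, up to a common scaling of their scenarios, robust sensor placement problems. They have $n$ candidate sites, unit sensor costs, equally likely sources, and travel times in $\{1,2,3\}$.
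\end{proposition}
\begin{proof}
Each instance has a set $J$ of points, with weights $w_z$ and covering sets $K_z\subseteq V$, and subsets $J_i\subseteq J$ such that
\[
f_i(A)=\sum_{z\in J_i:\ A\cap K_z\ne\emptyset}w_z .
\]
Make each $z\in J$ a source. Give it an arc with travel time $2$ to every site in $K_z$. Give it also an arc to a private node with population $w_z$. In scenario $i$, this last arc has travel time $3$ if $z\in J_i$ and travel time $1$ otherwise. No other node has a population.

An outbreak at $z$ is detected at time $2$ if $A\cap K_z\ne\emptyset$, and it is never detected otherwise. Its penalty reduction is therefore $w_z$ if $z\in J_i$ and $A\cap K_z\ne\emptyset$, and zero in all other cases. So the expected penalty reduction is $f_i(A)/|J|$.
\end{proof}

Thus Corollary \ref{cor:rates} also gives the worst-case rates for sensor placement. The networks in the proof are artificial, and the result does not predict the behavior of the methods on real distribution systems. We have not run computational experiments.

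\section{Conclusion}\label{sec:conc}

We have determined the worst-case convergence of constraint generation for robust submodular maximization. After $N$ inequalities, the ratio of the bounds is of order $1+n/\log N$ if the inequalities are generated at the incumbents. It is of order $1+\sqrt{n/\log N}$ if they are chosen optimally. With a polynomial budget, the difference is due almost entirely to the restriction to incumbents, and very little of it to the restriction to worst scenarios. Generating inequalities at unions of incumbents recovers most of the loss.

Three questions remain open. We do not know whether worst-scenario inequalities attain the exponent $n/\gamma^2$ for every $\gamma$. We do not know whether a method that receives only one optimal solution from each master problem can avoid the factor $\log\gamma$ in the exponent of Algorithm \ref{alg:union} without additional computation. Finally, our bounds for the cardinality constraint differ by logarithmic factors in the term $m/\gamma$.

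\begin{thebibliography}{99}

\bibitem[Alweiss et~al.(2021)]{Alweiss2021}
Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3):795--815.

\bibitem[Badanidiyuru et~al.(2012)]{Badanidiyuru2012}
Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. (2012). Sketching valuation functions. In \emph{Proceedings of SODA}.

\bibitem[Cohavi and Dobzinski(2017)]{Cohavi2017}
Cohavi, K. and Dobzinski, S. (2017). Faster and simpler sketches of valuation functions. \emph{ACM Transactions on Algorithms}, 13(3). arXiv:1407.7269.

\bibitem[Goemans et~al.(2009)]{Goemans2009}
Goemans, M.~X., Harvey, N. J.~A., Iwata, S., and Mirrokni, V. (2009). Approximating submodular functions everywhere. In \emph{Proceedings of SODA}.

\bibitem[He and Kempe(2016)]{He2016}
He, X. and Kempe, D. (2016). Robust influence maximization. In \emph{Proceedings of KDD}, pages 885--894.

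\bibitem[Huang et~al.(2023)]{Huang2023}
Huang, H.-Y., Wu, H.-H., and K\"u\c{c}\"ukyavuz, S. (2023). Mixed-integer programming for a class of robust submodular maximization problems. arXiv preprint, June 2023.

\bibitem[Karp(1972)]{Karp1972}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum.

\bibitem[Kleitman and Winston(1982)]{Kleitman1982}
Kleitman, D.~J. and Winston, K.~J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Mathematics}, 41(2):167--172.

\bibitem[Krause et~al.(2008)]{Krause2008}
Krause, A., McMahan, H.~B., Guestrin, C., and Gupta, A. (2008). Robust submodular observation selection. \emph{Journal of Machine Learning Research}, 9:2761--2801.

\bibitem[K\"u\c{c}\"ukyavuz and Yu(2023)]{KY2023}
K\"u\c{c}\"ukyavuz, S. and Yu, Q. (2023). Mixed-integer programming approaches to generalized submodular optimization and its applications. \emph{INFORMS Tutorials in Operations Research}. arXiv:2304.00479.

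\bibitem[Kumar et~al.(2015)]{Kumar2015}
Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. (2015). Fast greedy algorithms in MapReduce and streaming. \emph{ACM Transactions on Parallel Computing}, 2(3).

\bibitem[Leskovec et~al.(2007)]{Leskovec2007}
Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., and Glance, N. (2007). Cost-effective outbreak detection in networks. In \emph{Proceedings of KDD}, pages 420--429.

\bibitem[Mossel et~al.(2022)]{Mossel2022}
Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv preprint.

\bibitem[Nemhauser and Wolsey(1978)]{NW78}
Nemhauser, G.~L. and Wolsey, L.~A. (1978). Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3(3):177--188.

\bibitem[Nemhauser and Wolsey(1981)]{NW81}
Nemhauser, G.~L. and Wolsey, L.~A. (1981). Maximizing submodular set functions: Formulations and analysis of algorithms. \emph{Annals of Discrete Mathematics}, 11:279--301.

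\bibitem[Nemhauser et~al.(1978)]{NWF78}
Nemhauser, G.~L., Wolsey, L.~A., and Fisher, M.~L. (1978). An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294.

\bibitem[Nesterov(2004)]{Nesterov2004}
Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

\bibitem[Spaeh and Miyauchi(2025)]{Spaeh2025}
Spaeh, F. and Miyauchi, A. (2025). An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525.

\bibitem[Tao(2020)]{Tao2020}
Tao, T. (2020). The sunflower lemma via Shannon entropy. Blog post, \emph{What's New}.

\bibitem[Udwani(2018)]{Udwani2018}
Udwani, R. (2018). Multi-objective maximization of monotone submodular functions with cardinality constraint. In \emph{Advances in Neural Information Processing Systems 31}. arXiv:1711.06428.

\bibitem[Uematsu et~al.(2020)]{Uematsu2020}
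Uematsu, N., Umetani, S., and Kawahara, Y. (2020). An efficient branch-and-cut algorithm for submodular function maximization. \emph{Journal of the Operations Research Society of Japan}, 63(2):41--59.

\bibitem[Vapnik and Chervonenkis(1971)]{VC1971}
Vapnik, V.~N. and Chervonenkis, A.~Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280.

\bibitem[Wu and K\"u\c{c}\"ukyavuz(2018)]{Wu2018}
Wu, H. and K\"u\c{c}\"ukyavuz, S. (2018). A two-stage stochastic programming approach for influence maximization in social networks. \emph{Computational Optimization and Applications}, 69(3):563--595.

\end{thebibliography}

\end{document}
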